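# Inexact Complement Coding: Polynomial Category Proliferation in Fuzzy ART with a Positive Choice Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fuzzy ART normalizes its inputs, usually by complement coding, to keep categories from proliferating. Lower bounds are proved that limit how far this requirement can be relaxed. They concern independent, identically distributed inputs, a fixed choice parameter $\alpha>0$, and vigilance $0<\rho<1$. First, let the off-cells have $g$ times the gain of the on-cells. Assume fast learning, $\rho>\alpha/(\alpha+M)$, and $M$ features with a density bounded below on the unit cube and on each of its faces, as for slightly clipped uniform features. If $g=1$, the total number of categories is finite, with an exponential tail. For every $0<g<1$, with positive probability, $n$ inputs create $\Omega(\sqrt n)$ categories. Second, at any positive learning rate, a Lipschitz code of uniform features almost surely creates $\Omega(\sqrt n)$ categories if its least norm is below $\rho$ times its greatest. Third, uncoded uniform features almost surely create $\Omega(n^{k/(k+1)})$ categories, where $k=\lceil\rho M\rceil$. So do complement coded uniform features, if an arbitrarily small fraction of the inputs is attenuated by a uniform random factor. For one uncoded uniform feature and fast learning, the order $\sqrt n$ is exact, whereas the conservative limit $\alpha\to0$ gives $O(\log n)$.

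**Keywords**—Fuzzy ART, Complement coding, Normalization, Category proliferation, Choice parameter, Lower bounds.

## 1. INTRODUCTION: NORMALIZATION AND THE GROWTH OF A RECOGNITION CODE

Fuzzy ART (Carpenter, Grossberg, & Rosen, 1991) owes its stability to a learning law under which weights never increase. Moore (1989) pointed out the price of such a law: a prototype may erode until it matches few inputs, and must then be replaced. Carpenter et al. illustrated this with uniform inputs from the unit square, in their Section 6 and Figure 10. Their remedy was to give every input the same norm, preferably by complement coding. This remedy remains standard (Brito da Silva, Elnabarawy, & Wunsch, 2019).

Later theory has treated the learning of finite lists (Huang, Georgiopoulos, & Heileman, 1995; Georgiopoulos, Dagher, Heileman, & Bebis, 1999), the order of search (Georgiopoulos, Fernlund, Bebis, & Heileman, 1996), and the regions in which a category can resonate or defeat an uncommitted node (Anagnostopoulos & Georgiopoulos, 2002). Sarle (1995) criticized the statistical behavior of the algorithm on noisy data. I know of no earlier lower bound on the rate at which imperfectly normalized random inputs create categories.

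One might hope to improve the remedy by requiring only that norms be nearly constant, or constant on nearly every trial. Both improvements fail when the choice parameter is positive. With fast learning and clipped uniform features, an arbitrarily small mismatch between on-cell and off-cell gains can raise the expected number of categories from $O(1)$ to $\Omega(\sqrt n)$. With uniform features, arbitrarily rare random attenuation forces a growth exponent that approaches one as the dimension increases. Slow recoding does not prevent the second effect.

## 2. UNEQUAL GAINS AND ATTENUATED INPUTS

Feature vectors $a$ are drawn independently from a distribution $\mu$ on $Q=[0,1]^M$. Call $\mu$ *spread* if $\mu\ge\kappa\,\mathrm{vol}$ on $Q$ for some $\kappa>0$. Call it *saturating* if, for some $\kappa>0$,

$$\mu\ \ge\ \kappa\,(\mathrm{Leb}+\delta_0+\delta_1)^{\otimes M},$$

where Leb is length on $[0,1]$ and $\delta_0,\delta_1$ are unit point masses. Uniform features are spread. Independent features that are uniform on $[-\epsilon,1+\epsilon]$ and then clipped to $[0,1]$ are saturating, for every $\epsilon>0$. Saturating distributions are also spread.

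Write $\mathbf 1=(1,\dots,1)$. Complement coding presents the input $(a,\mathbf 1-a)$. With *off-cell gain* $g$, the input is instead $(a,g(\mathbf 1-a))$. With *attenuation at rate* $\epsilon$, the complement coded input is multiplied, with probability $\epsilon$, by a factor uniform on $[0,1]$. These random choices are independent of each other and of the features.

Let $N(n)$ be the number of categories committed after $n$ inputs. A run *proliferates with exponent* $b$ if

$$\liminf_{n\to\infty}N(n)/n^b>0.$$

This is a lower bound; the actual growth may be faster.

The proofs start from a known property of the choice function (Georgiopoulos et al., 1996). When $\alpha>0$, a category with a large weight norm can take an input away from a lighter category that already contains it, and is eroded in doing so. Informally, neighboring norms tend to equalize. If one part of the input space requires heavy weights while another admits only light ones, this erosion never ends.

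Section 3 converts a rate of erosion into a rate of proliferation. Section 4 obtains a rate of erosion from the Poincaré inequality. Section 5 compares equal and unequal gains. Section 6 derives larger exponents for uncoded and attenuated inputs. Section 7 discusses sharpness and related algorithms.

## 3. SUMMARY OF THE ALGORITHM AND ITS EROSION BUDGET

**Inputs and weights:** Inputs $I\in[0,1]^m$ are independent with distribution $\pi$. The norm is $|x|=\sum_i|x_i|$, and $\wedge,\vee$ denote componentwise minimum and maximum. A *configuration* is a list $w_1,\dots,w_N\in[0,1]^m$ of committed weight vectors, with $N\ge1$. An uncommitted node, with weight $\mathbf 1$, is always available.

**Parameters:** Unless otherwise stated, $\alpha>0$, $0<\beta\le1$, and $0<\rho<1$.

**Choice and resonance:** Node $j$ has choice value

$$T_j(I)=\frac{|I\wedge w_j|}{\alpha+|w_j|},\tag{1}$$

and it *matches* $I$ if

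$$|I\wedge w_j|\ge\rho|I|.\tag{2}$$

Search ends at the matching node $J$ of greatest choice value, with ties going to the least index. This node *codes* $I$. The uncommitted node always matches.

**Learning:** A newly committed node receives the weight $I$. Otherwise

$$w_J\leftarrow\beta(I\wedge w_J)+(1-\beta)w_J.\tag{3}$$

Fast learning is the case $\beta=1$. Smaller values give the fast-commit slow-recode option.

**Overlap and erosion:** Define

$$P_j=|I\wedge w_j|,\qquad e_j=|w_j|-P_j=\sum_i(w_{ji}-I_i)^+,\qquad G(x)=\frac{x}{\alpha+x}.$$

The function $G$ is strictly increasing. Since $T_j=P_j/(\alpha+P_j+e_j)$,

$$G(P_j)-e_j/\alpha\ \le\ T_j\ \le\ G(P_j).\tag{4}$$

Let $F(I)$ be the greatest choice value of a committed node, whether or not that node matches. Let $j^*$ be the least index attaining it. Define the *cost* $\xi(I)$ to be $1$ if $I$ would commit a new node, and $\min(1,e_J)$ otherwise.

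**Reset cannot reduce erosion:** If $\xi(I)<1$, then

$$e_{j^*}\le\xi(I)\qquad\text{and}\qquad F(I)\ge G(\rho|I|)-\xi(I)/\alpha.\tag{5}$$

Indeed, $J$ is then committed and $\xi=e_J$. The second inequality follows from eqns (2) and (4). The first is clear if $J=j^*$. Otherwise $j^*$ fails to match, so $P_{j^*}<P_J$. Cross-multiplying $T_J\le T_{j^*}$ gives

$$P_J(\alpha+e_{j^*})\le P_{j^*}(\alpha+e_J)<P_J(\alpha+e_J),$$

so $e_{j^*}<e_J$.

**Erosion budget:** Let $\xi_t$ be the cost of trial $t$. Each weight vector starts with norm at most $m$, and eqn (3) lowers that norm by $\beta e_J$. Hence

$$\sum_{t\le n}\xi_t\le(1+m/\beta)\,N(n).\tag{6}$$

**Growth criterion:** Fix $k\ge1$ and $c,p>0$. Suppose that, on an event determined by the first $t_0$ inputs, every subsequent configuration satisfies

$$\pi\{I:\xi(I)\ge cN^{-1/k}\}\ge p.\tag{7}$$

Then almost every run in that event proliferates with exponent $k/(k+1)$.

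To prove this, let $Y_t$ indicate that $\xi_t\ge cN(t-1)^{-1/k}$. For $t>t_0$, its conditional mean given the past is at least $p$. The strong law for bounded martingale differences gives $\sum_{t_0<t\le n}Y_t\ge(p-o(1))n$ almost surely. Since $N(t)$ is nondecreasing, eqn (6) yields

$$(1+m/\beta)\,N(n)\ \ge\ (p-o(1))\,n\,c\,N(n)^{-1/k},$$

which rearranges to the claim.

## 4. PROLIFERATION WHEN INPUT NORMS VARY

Suppose that $F$ must be small in one region and large in another. It can vary only where the best category has positive erosion. With few categories, a fixed share of that variation must occur where the erosion is appreciable. This will now be made precise.

**Erosion inequality:** Let $K$ be a compact convex set with nonempty interior in a Euclidean space, and let $\varphi:K\to[0,1]^m$ be Lipschitz. Let $A,B\subset K$ have positive volume. Let $0\le\lambda_1<\lambda_2$, and assume $\rho|\varphi|\ge\lambda_2$ on $B$. Then there are $c,p>0$ such that every configuration with

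$$|\varphi(a)\wedge w_j|\le\lambda_1\qquad\text{for all }a\in A\text{ and all }j\le N\tag{8}$$

satisfies

$$\mathrm{vol}\{a\in K:\xi(\varphi(a))\ge c/N\}\ge p.\tag{9}$$

The proof uses three standard facts about real Lipschitz functions on $K$. Here $\|\cdot\|$ is the Euclidean norm.

1. They are differentiable almost everywhere, and two of them have equal gradients almost everywhere on the set where they agree (Evans & Gariepy, 1992).
2. For Lipschitz $\psi$, the finite measure $E\mapsto\int_{\psi^{-1}(E)}\|\nabla\psi\|$ on the line is absolutely continuous. This follows from the coarea formula (Evans & Gariepy, 1992).
3. If $\bar f$ is the mean of $f$ on $K$, then $\int_K|f-\bar f|\le C_K\int_K\|\nabla f\|$, where $C_K$ depends only on $K$. This is the Poincaré inequality (Acosta & Durán, 2004).

Put

$$\Delta=\frac{G(\lambda_2)-G(\lambda_1)}2,\qquad V=\min\left(\mathrm{vol}\,A,\tfrac12\mathrm{vol}\,B\right),\qquad b=\frac{\alpha V\Delta}{2C_K}.$$

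By fact 2, choose $0<c\le\min(1,\alpha\Delta)$ so that

$$\int_{\varphi_i^{-1}(E)}\|\nabla\varphi_i\|\le b/m\tag{10}$$

for every $i$ and every Borel set $E$ of length at most $c$. None of these constants depends on the configuration.

Fix a configuration satisfying eqn (8). Write $f=F\circ\varphi$, $\eta=c/N$, and $D=\{\xi\circ\varphi\ge\eta\}$. Suppose that $\mathrm{vol}\,D<V$. By eqns (4) and (8), $f\le G(\lambda_1)$ on $A$. By eqn (5), $f\ge G(\lambda_1)+\Delta$ on $B\setminus D$. Both sets have volume at least $V$, so $\int_K|f-\bar f|\ge V\Delta$. Fact 3 gives

$$\alpha\int_K\|\nabla f\|\ge2b.\tag{11}$$

On the other hand, fact 1 and eqn (1) give, almost everywhere,

$$\alpha\|\nabla f(a)\|\le\sum_{i:\ \varphi_i(a)<w_{j^*i}}\|\nabla\varphi_i(a)\|.\tag{12}$$

If $a\notin D$, then $e_{j^*}<\eta$ by eqn (5). Every index $i$ in the sum therefore has $\varphi_i(a)$ in the set

$$E_i=\bigcup_{j\le N}(w_{ji}-\eta,\ w_{ji}),$$

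whose length is at most $N\eta=c$. By eqn (10), the right side of eqn (12) integrates to at most $b$ over $K\setminus D$. On $D$ it is at most $mL$, where $L>0$ is a Lipschitz constant for all the $\varphi_i$. Comparison with eqn (11) gives $\mathrm{vol}\,D\ge b/(mL)$. Thus eqn (9) holds with $p=\min(V,b/(mL))$.

**Inputs of small norm:** Suppose that $\min_K|\varphi|<\lambda_1<\lambda_2<\rho\max_K|\varphi|$. The sets $A=\{|\varphi|<\lambda_1\}$ and $B=\{\rho|\varphi|>\lambda_2\}$ are nonempty and open in $K$, so they have positive volume. Eqn (8) now holds for every configuration. The growth criterion, with $k=1$, proves the following result.

**THEOREM (Norm Range):** *Let $\alpha>0$, $0<\beta\le1$, and $0<\rho<1$. Suppose that the input distribution is at least a positive multiple of the image of volume on a convex body $K$ under a Lipschitz map $\varphi$. If*

$$\min_K|\varphi|<\rho\max_K|\varphi|,$$

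*then Fuzzy ART almost surely proliferates with exponent $1/2$.*

For spread features, a Lipschitz code can therefore avoid proliferation at all vigilance levels only if its norm is exactly constant. Suppose that each feature $a_i$ drives one on-cell and one off-cell, with responses $f_i(a_i)$ and $h_i(a_i)$. A constant norm forces each $f_i+h_i$ to be constant. Complement coding of transformed features is thus the only candidate of this form.

Euclidean normalization is not a substitute. For $M\ge2$, take $\varphi(a)=a/\|a\|$ on $K=\{a\in Q:|a|\ge1\}$. Its norm ranges from $1$ to $\sqrt M$, so spread features cause proliferation whenever $\rho>1/\sqrt M$.

## 5. COMPLEMENT CODING WITH EQUAL AND UNEQUAL GAINS

The Norm Range Theorem leaves open whether a sufficiently small error in normalization is harmless at a fixed vigilance. This section shows that it need not be. Assume that $\mu$ is saturating and that

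$$\beta=1,\qquad\frac{\alpha}{\alpha+M}<\rho<1,\qquad I=(a,g(\mathbf 1-a)),\qquad0<g\le1.$$

The input norm is $\nu(|a|)$, where $\nu(s)=gM+(1-g)s$. In particular $0<|I|\le M$.

Each committed weight has the form $w_j=(u_j,g(\mathbf 1-v_j))$, where $[u_j,v_j]$ is the smallest box containing the feature vectors coded by node $j$. Boxes never shrink, and

$$P_j=|u_j\wedge a|+g(M-|v_j\vee a|).\tag{13}$$

If $a$ lies in box $j$, then $T_j=G(|w_j|)$.

**Access without search:** The following implication will be used repeatedly:

$$F(I)\ge G(\rho|I|)\ \Longrightarrow\ j^*\text{ codes }I,\text{ and }G(|w_{j^*}^{\rm new}|)\ge F(I).\tag{14}$$

By eqn (4), $G(P_{j^*})\ge F(I)$, so $j^*$ matches. The assumption on $\rho$ gives $\alpha+\rho|I|<\rho(\alpha+2M)$. Hence the uncommitted choice value $|I|/(\alpha+2M)$ is less than $G(\rho|I|)$, and $j^*$ wins. Its new norm is $P_{j^*}$.

**Equal gains:** Let $g=1$. By eqn (2), every committed weight has norm at least $\rho M$. By eqn (14), a point in an existing box never commits a new node.

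Divide $Q$ into $h^{-M}$ closed cubical cells of side $h$, where $1/h$ is an integer and

$$7Mh/\alpha<G(M)-G(\rho M).\tag{15}$$

Suppose that a point $z$ in the cell $C=\prod_i[l_i,l_i+h]$ commits a node. By eqn (14), every older category has choice value less than $G(\rho M)$ at $z$. Consider the sets

$$U^-=Q\cap\prod_i[l_i-h,l_i],\qquad U^+=Q\cap\prod_i[l_i+h,l_i+2h].$$

Each has probability at least $\kappa h^M$, even if it lies in a face of $Q$. With probability at least $p_0=\kappa^2h^{2M}$, the next two feature vectors fall in $U^-$ and $U^+$, respectively.

The corresponding inputs are within distance $4Mh$ of the input for $z$. Older categories therefore have choice values below $G(\rho M)+4Mh/\alpha$ on them. The box spanned by the three points has sides at most $3h$, so the new category has choice value at least

$$\frac{M-3Mh}{\alpha+M}\ge G(M)-\frac{3Mh}{\alpha}.$$

By eqns (14) and (15), the new category codes both inputs in turn. Its box then contains $C$, and no point of $C$ commits a node again.

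Thus each commitment in $C$ is the last one there with conditional probability at least $p_0$. Summing over the cells gives

$$\Pr\{N(\infty)>r\,h^{-M}\}\le h^{-M}(1-p_0)^r\qquad(r=1,2,\dots).\tag{16}$$

**Unequal gains:** Now let $0<g<1$. The plan is to cover a neighborhood of the origin with categories that prevent commitment there permanently. All categories are then too light near the origin to meet the standard that vigilance imposes near $\mathbf 1$.

The decreasing function $g(M-s)$ and the increasing function $\rho\nu(s)$ cross at a unique $\sigma\in(0,M)$. Put

$$\lambda=g(M-\sigma)=\rho\nu(\sigma).$$

Since $g<1$, we have $\lambda<\rho\nu(M)=\rho M$. Fix $0<\delta<\sigma$ with $\lambda+3\delta<\rho M$, and define

$$S=\{a\in Q:|a|\le\sigma-\delta\},\qquad\lambda_0=\rho\nu(\sigma-\delta)<\lambda.$$

Call a configuration *trapped* if:

- (T1) every weight has norm at least $\lambda_0$;
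- (T2) the boxes cover $S$;
- (T3) every upper corner satisfies $|v_j|>\sigma-\delta$.

**A trapped configuration stays trapped:** Since boxes never shrink, (T2) persists, as does (T3) for existing boxes.

If the next feature vector $a$ is outside $S$, the node that codes it ends with norm at least $\rho\nu(|a|)\ge\lambda_0$. If that node is new, its upper corner is $a$, which satisfies (T3).

If $a\in S$, then (T1) and (T2) give $F(I)\ge G(\lambda_0)\ge G(\rho|I|)$. By eqn (14), no node is committed, and the coding node retains norm at least $\lambda_0$.

**A trapped configuration proliferates:** Apply the erosion inequality with $K=Q$ and

$$A=\{|a|\le\delta\},\quad B=\{|a|\ge M-\delta\},\quad\lambda_1=\lambda+2\delta,\quad\lambda_2=\rho M-\delta.$$

On $B$ we have $\rho|I|\ge\lambda_2>\lambda_1$. On $A$, eqn (13) and (T3) give

$$P_j\le\delta+g(M-\sigma+\delta)\le\lambda_1.$$

Since $\mu$ is spread, all trapped configurations satisfy eqn (7) with $k=1$ and the same constants. Almost every run that becomes trapped therefore proliferates with exponent $1/2$.

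**Choice of covering boxes:** It remains to reach a trapped configuration from the untrained state. For $y\in Q$, define the relatively open set

$$U_y=\{a\in Q:\text{ for each }i,\ a_i<y_i\text{ or }y_i=1\}.$$

Given $a\in S$, choose $\tau\in(0,1)$ so that $y=a+\tau(\mathbf 1-a)$ has norm $\sigma$. Then $a\in U_y$. All coordinates of $y$ are positive, and at least one is less than $1$.

By compactness, finitely many distinct such points $y^1,\dots,y^R$ give a cover of $S$. For $r\ne r'$, we have $|y^r\vee y^{r'}|>\sigma$. Consequently

$$g(M-|y^r\vee y^{r'}|)<\lambda=\rho\nu(|y^r|).$$

Keep the unit coordinates of each $y^r$ fixed. Lower the others by small positive amounts whose total increases strictly with $r$. For sufficiently small amounts, the resulting points $z^r$ have positive coordinates and satisfy

$$S\subset\bigcup_r[0,z^r],\qquad\sigma>|z^1|>\dots>|z^R|>\sigma-\delta,\tag{17}$$

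$$g(M-|z^r\vee z^{r'}|)<\rho\nu(|z^r|)\qquad(r\ne r').\tag{18}$$

Eqn (18) follows by continuity. To verify the covering property, first lower all nonunit coordinates by a common amount. As this amount decreases to zero, the corresponding open sets increase to a cover of the compact set $S$. Some positive amount therefore preserves the cover, and so do all smaller changes.

The admissible changes contain a nonempty open set. Hence there are compact sets $Z_1,\dots,Z_R$, each with nonempty interior in $Q$ or in one of its faces, such that all these properties hold for every choice of $z^r\in Z_r$. Each $Z_r$ has positive probability because $\mu$ is saturating.

**Learning the covering boxes:** Put $\Lambda_0=\lambda$ and $\Lambda_r=g(M-|z^r|)$. By eqn (17), $\Lambda_0<\Lambda_1<\dots<\Lambda_R$. By compactness, one integer $H\ge2$ satisfies

$$G(\Lambda_r)-\frac{2M}{\alpha H}>G(\Lambda_{r-1})\tag{19}$$

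for every $r$ and every allowed choice of the points.

Consider $R$ successive stages. Stage $r$ presents:

1. a point $z^r\in Z_r$;
2. for $l=1,\dots,H-1$ in order, any point of the box $[(1-(l+1)/H)z^r,\ (1-l/H)z^r]$;
3. the origin.

Every step has positive conditional probability. The input sequence therefore begins with these stages with positive probability.

We show by induction that stage $r$ creates exactly the box $[0,z^r]$, of weight norm $\Lambda_r$, and changes no other box. By eqns (13) and (18), no earlier category matches $z^r$, so a node is committed.

The remaining points of the stage decrease coordinatewise, with successive distances at most $2M/H$. If the new category has coded the preceding points, it has erosion at most $2M/H$ and overlap at least $\Lambda_r$ on the next. By eqns (4) and (19), its choice value exceeds $G(\Lambda_{r-1})$. Earlier categories have choice values at most $G(\Lambda_{r-1})$. Also $\Lambda_{r-1}\ge\lambda\ge\rho|I|$, since $|a|<\sigma$. By eqn (14), the new category codes this point too.

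After stage $R$, eqn (17) and the inequalities $\Lambda_r>\lambda>\lambda_0$ show that the configuration is trapped.

Finally, the input norms range from $gM$ to $M$, so the Norm Range Theorem applies when $g<\rho$. This proves the next theorem, with the bound on the expectation in (b) supplied by Fatou's lemma.

**THEOREM (Gain Mismatch):** *Let $M\ge1$, $\alpha>0$, and $\alpha/(\alpha+M)<\rho<1$. Present the inputs $(a,g(\mathbf 1-a))$ to fast-learn Fuzzy ART, with $a$ drawn independently from a saturating distribution.*

*(a) If $g=1$, the total number of categories is almost surely finite and has an exponentially decaying tail.*

*(b) If $0<g<1$, the system proliferates with exponent $1/2$ with positive probability. In particular, $\mathbb E\,N(n)=\Omega(\sqrt n)$.*

*(c) If $0<g<\rho$, it does so with probability one.*

## 6. UNCODED AND ATTENUATED INPUTS

When inputs can approach the zero vector, vigilance forces $F$ to rise steeply. Many components must then be eroded on the same trial. Few inputs lie just below a stored weight in many components at once, and this gives a larger exponent.

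Let $\mu$ be spread and let $0<\beta\le1$. Assume either that $I=a$, or that inputs are complement coded and attenuated at a rate $\epsilon>0$. Put $k=\lceil\rho M\rceil$.

**Choice of scale:** Since $k-1<\rho M$, there is $r\in(0,1/2]$ with $\alpha\rho M/(\alpha+\rho Mr)>k-1$. Hence there is $\theta\in(0,1/2]$ such that

$$\alpha G(\rho Ms)-(k-1)s\ge4\theta\qquad(r/2\le s\le r).\tag{20}$$

**A family of parallel segments:** Let $d\in\mathbb R^m$ have its first $M$ components equal to $1$ and any others equal to $0$. In both input models there is a random vector $Z\in[0,1]^m$ with the following properties:

- $|Z|\le\theta$.
- Its first $M$ components have a joint density bounded by a constant $C_1$.
- If $s$ is independent and uniform on $[0,r]$, the distribution of $Z+sd$ is at most $C_2\pi$, for a constant $C_2$.

For uncoded inputs, take $Z$ uniform on $[0,\theta/M]^M$.

For an input attenuated by the factor $\gamma$, write $x=\gamma a$, so that $I=(x,\gamma\mathbf 1-x)$. On the cone $\{0\le x_i\le\gamma\le1\}$, the distribution of $(x,\gamma)$ dominates the density $\epsilon\kappa\gamma^{-M}\ge\epsilon\kappa$. Choose $(x,\gamma)$ uniformly from the part of this cone with $\gamma\le\theta/M$, and set $Z=(x,\gamma\mathbf 1-x)$. Then $|Z|=M\gamma\le\theta$, and $x$ has a bounded density. Adding $sd$ replaces $(x,\gamma)$ by $(x+s\mathbf 1,\gamma+s)$. This pair remains in the cone and has a bounded density, which gives the third property.

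**The required rise:** Choose $0<c\le\theta$ with $M2^MC_1c^k\le\theta$. Fix any configuration, and define

$$\eta=cN^{-1/k},\qquad q(s)=\Pr\{\xi(Z+sd)\ge\eta\},\qquad\bar q=\frac1r\int_0^rq(s)\,ds.$$

There is $s_1\in[r/2,r]$ with $q(s_1)\le2\bar q$. Since $|Z+s_1d|\ge Ms_1$, $F\ge0$, $G\le1$, and $\eta\le\theta$, eqn (5) gives

$$\alpha\,\mathbb E\,F(Z+s_1d)\ge\alpha G(\rho Ms_1)-2\alpha\bar q-\theta.\tag{21}$$

**The available rise:** Call a component $i\le M$ *active* at $I$ if $I_i<w_{j^*i}$. The function $s\mapsto\alpha F(Z+sd)$ is continuous and piecewise linear. By eqn (1), its slope is at most the number of active components, except at finitely many points.

Suppose that at least $k$ components are active at $Z+sd$ and that the cost there is less than $\eta$. By eqn (5), some category $j$ satisfies

$$w_{ji}-\eta<Z_i+s<w_{ji}$$

for $k$ different indices $i\le M$. For fixed $s$, a union bound over categories and sets of indices limits the probability of this event to

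$$N2^MC_1\eta^k=2^MC_1c^k\le\theta/M.$$

The expected number of active components is therefore at most $k-1+\theta+Mq(s)$. Also $\alpha F(Z)\le|Z|\le\theta$. Integrating from $0$ to $s_1\le r\le1$ yields

$$\alpha\,\mathbb E\,F(Z+s_1d)\le(k-1)s_1+2\theta+M\bar q.\tag{22}$$

Eqns (20)–(22) imply $(2\alpha+M)\bar q\ge\theta$. By the third property of $Z$,

$$\pi\{\xi\ge cN^{-1/k}\}\ge\frac{\theta}{C_2(2\alpha+M)}.$$

The constants do not depend on the configuration, so the growth criterion applies.

**THEOREM (Dimension-Dependent Proliferation):** *Let $\alpha>0$, $0<\beta\le1$, and $0<\rho<1$. Draw feature vectors independently from a spread distribution on $[0,1]^M$. Present them either uncoded, or complement coded with attenuation at any rate $\epsilon>0$. Then almost surely*

$$\liminf_{n\to\infty}\frac{N(n)}{n^{k/(k+1)}}>0,\qquad k=\lceil\rho M\rceil.$$

For the inputs and vigilance of Figure 10 of Carpenter et al. (1991), this gives $\Omega(\sqrt n)$ at every positive $\alpha$. In the same square, any vigilance above $1/2$ gives $\Omega(n^{2/3})$. With twenty features and $\rho=.75$, the bound is $\Omega(n^{15/16})$.

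## 7. SHARPNESS AND RELATED ALGORITHMS

For one uncoded feature, Fuzzy ART is a form of patience sorting in which some inputs are skipped. The classical connection between patience sorting and increasing subsequences (Hammersley, 1972; Aldous & Diaconis, 1999) then gives a matching upper bound.

Let $I=a$ be uniform on $[0,1]$, and let $\beta=1$. Almost surely the inputs are distinct and lie in $(0,1)$. A weight below $a$ is unchanged if it codes $a$. Every weight above $a$ matches, and the least of them has the greatest choice value among them. A trial therefore does one of three things: it changes nothing, lowers the least committed weight above $a$ to $a$, or appends $a$ as a new greatest weight.

In particular, the committed weights remain ordered as $w_1<\dots<w_N$. Whenever $w_j$ receives a value, $w_{j-1}$ holds a smaller and earlier input. Tracing backward produces an increasing input subsequence of length $N(n)$. The probability of an increasing subsequence of length $l$ is at most

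$$\binom nl\frac1{l!}\le\left(\frac{e^2n}{l^2}\right)^l.$$

For $l=\lceil3\sqrt n\rceil$ these probabilities are summable. Hence almost surely $N(n)\le3\sqrt n$ for all large $n$.

In the conservative limit, weights below $a$ are searched before weights above it. A change then occurs only if $[\rho a,a]$ contains no weight. By induction, $w_{j-1}<\rho w_j$ at all times, so $w_1\le\rho^{N-1}$. Almost surely the least of the first $n$ inputs eventually exceeds $n^{-3}$, since the failure probabilities are at most $n^{-2}$. Thus eventually $N(n)\le1+3\log n/\log(1/\rho)$.

**THEOREM (Exact Order for One Feature):** *For uncoded independent uniform inputs on $[0,1]$, fast learning, and $0<\rho<1$, almost surely $N(n)=\Theta(\sqrt n)$ for each fixed $\alpha>0$. In the conservative limit, almost surely $N(n)=O(\log n)$.*

The exponent in the Norm Range Theorem therefore cannot be raised in general, and its hypothesis $\alpha>0$ cannot be dropped. None of the results conflicts with the Stable Category Learning Theorem of Carpenter et al. (1991), which assumes exact complement coding.

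The closest lower bound for a related algorithm is due to Dumitrescu and Tóth (2017, Theorem 4). They showed that greedy online clustering with diameter at most one in the maximum norm can use arbitrarily many clusters in the plane when two suffice. Their construction places every input adversarially. In Section 5, only a finite initial segment is prescribed, and that segment has positive probability. Independent inputs then sustain proliferation indefinitely.

Several questions remain open here. No matching upper bound has been proved for the exponents of Section 6 when $M\ge2$. The proof of part (b) of the Gain Mismatch Theorem gives no useful estimate of its probability. It also uses mass on the faces of the cube, so it does not settle unclipped uniform features with $\rho\le g<1$. Finally, all the lower bounds are asymptotic, with constants that depend on $\alpha$. For very small $\alpha$, the growth they guarantee may become visible only in very long runs.
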